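Claude

*Autonomous unpublished manuscript*

MATHEMATICS

# MEMORY AND BIAS OF CONTINUOUS ITERATIVE METHODS FOR LINEAR PROGRAMMING

**Abstract.** Bulavskii's method for a linear program with $m$ constraints and $n$ unknowns carries only $m$ numbers between sweeps, and at a fixed step its limit can miss the optimum. We show that such a bias is forced by the size of the memory. Consider any iteration that is continuous in the costs and the state, whose state lies in a compact contractible polyhedron of dimension $N$, and whose output in each state is $L$-Lipschitz in the costs, with $L\ge 1+\ln n$. Suppose that the feasible set, in standard form, lies in the unit simplex and contains its center. Then the worst-case bias is at least $\frac1{4L}\big(\frac1{N+m}-\frac1n\big)$ in Euclidean norms. In the norms $\ell_\infty\to\ell_1$ it is at least $\frac{1-o(1)}{4L}\log_2\frac n{N+m}$ as $n/(N+m)\to\infty$. The first bound is exact for the simplex. For the assignment problem, the methods of Bulavskii and Sinkhorn are asymptotically within factors $16$ and $4\ln 2$, in the respective norms, of the least bias possible with their values of $N$ and $L$.

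---

Let $A$ be an $m\times n$ matrix with columns $a_1,\dots,a_n$, and suppose that the set

$$Q=\{h\in R^n:\ Ah=p,\ h\ge0\}\tag{1}$$

is nonempty and bounded. Problem I asks for the minimum of $(c,h)$ over $Q$. We keep $Q$ fixed and let $c$ range over the cube $C=[-1,1]^n$. We call $Q$ *balanced* if it lies in the simplex $\Delta=\{h\ge0:\sum_j h^{(j)}=1\}$ and contains the center $e=(1/n,\dots,1/n)$. An example is the assignment problem, in which $Q$ consists of the nonnegative $q\times q$ matrices with all row and column sums equal to $1/q$. There $n=q^2$ and $m=2q$.

The method of Bulavskii [1] stores only $m$ prices. In every sweep it computes $h$ afresh from these prices and from $c$. By Theorem 2(d) of [1], the limit solves problem I exactly once the step $\sigma$ is below a threshold, which depends on $c$. Exactness and error bounds for other regularizations are studied in [2–4]. We ask whether some different method with equally little memory could be exact for all $c$ at once, or could at least have a much smaller error.

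A *process with memory $N$* consists of a compact contractible polyhedron $Z$ of dimension at most $N$, for instance a cube in $R^N$, and continuous maps $T:C\times Z\to Z$ and $H:C\times Z\to R^n$. It runs by the rule

$$z_{k+1}=T(c,z_k),\qquad h_k=H(c,z_k).$$

The maps may depend on $Q$ in any way, and the work of evaluating them is not restricted. The polyhedron $Z$ embeds in $R^{2N+1}$ as a retract, so every continuous map of $Z$ into itself has a fixed point. A state $z$ with $T(c,z)=z$ is called *stationary for $c$*. The *bias* of the process is

$$E=\max\Big\{(c,H(c,z))-\min_{h\in Q}(c,h):\ c\in C,\ T(c,z)=z\Big\}.$$

Thus, for some cost and some starting state, every output costs $E$ more than the optimum.

The role of $1/\sigma$ is played by the *sensitivity* $L$. We assume one of the following conditions, for all $z\in Z$ and $c,c'\in C$:

$$\|H(c,z)-H(c',z)\|\le L\|c-c'\|,\tag{2}$$

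$$\|H(c,z)-H(c',z)\|_1\le L\|c-c'\|_\infty.\tag{3}$$

A norm without a subscript is Euclidean. The state is the same on both sides, so these conditions place no limit on how strongly the state may respond to $c$.

The definition also covers nonstationary methods with a prescribed start. Suppose that the state $z_k(c)\in R^N$ after $k$ steps is continuous in $c$, and that the output at that step is a continuous map on $C\times R^N$ satisfying (2) or (3). Take a cube $Z\supset z_k(C)$ and put $T(c,z)=z_k(c)$. Then $E$ is the worst error at step $k$.

Continuous encoding by $N$ parameters is the setting of the theory of nonlinear widths [5]. The difference here is that $H$ reads the data $c$ again. Lower bounds that trade bits of memory against oracle queries (see [6]) concern another model.

For a convex polytope $Q$, let $Q_N$ be the union of its faces of dimension at most $N$. The first lemma combines general position with the mechanism of exact regularization.

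**Lemma 1.** *Let $Q\subset R^n$ be any convex polytope and $o\in Q$. Let $Z$ be a compact polyhedron of dimension at most $N$, and let $f:Z\to R^n$ be continuous. For every $\delta>0$ there is a continuous map $b:Z\to Q_N$ such that $(f(z)-o,\,b(z)-o)\le\delta$ on $Z$.*

**Proof.** If $\dim Q\le N$, take $b=o$. Otherwise, for each face of dimension greater than $N$, form the subspace of vectors orthogonal to all directions in that face. Let $\Sigma$ be the union of these finitely many subspaces. Each has dimension at most $n-N-1$.

Approximate $f-o$ uniformly by a piecewise linear map $f_0$. The set of differences $\Sigma-f_0(Z)$ lies in finitely many hyperplanes. Adding to $f_0$ a small constant vector outside this set, we obtain a map $f_1$ with

$$\|f(z)-o-f_1(z)\|\operatorname{diam}Q\le\delta,\qquad \eta=\operatorname{dist}(f_1(Z),\Sigma)>0.$$

Choose $t>0$ with $t\operatorname{diam}Q<\eta$. Let $b(z)$ minimize $(f_1(z),h)+\frac t2\|h-o\|^2$ over $Q$. This is the projection of $o-f_1(z)/t$ onto $Q$, so it is continuous in $z$.

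The gradient $f_1(z)+t(b(z)-o)$ is orthogonal to the face that contains $b(z)$ in its relative interior. By the choice of $t$, the gradient is not in $\Sigma$. Hence $b(z)\in Q_N$. Finally, comparison with $h=o$ gives $(f_1(z),b(z)-o)\le0$, and the required inequality follows. ∎

**Theorem 1.** *Let $Q$ be any convex polytope, $o\in Q$ and $\rho=\operatorname{dist}(o,Q_N)$. Every process with memory $N$ that satisfies (2) with $L>0$ and $L\ge\rho/2$ has $E\ge\rho^2/(4L)$. In particular, if $Q$ is a balanced set (1) and $L\ge1$, then*

$$E\ge\frac1{4L}\Big(\frac1{N+m}-\frac1n\Big).\tag{4}$$

**Proof.** The cost $c=0$ shows that $E\ge0$, so let $\rho>0$. Apply Lemma 1 to $f(z)=H(0,z)$, and put $u(z)=(o-b(z))/\|o-b(z)\|$. Since $\|o-b(z)\|\ge\rho$, the map $u$ is continuous, and

$$(u(z),f(z)-b(z))=\|o-b(z)\|+(u(z),f(z)-o)\ge\rho-\delta/\rho.\tag{5}$$

Let $\varepsilon=\rho/(2L)\le1$. The map $z\mapsto T(\varepsilon u(z),z)$ has a fixed point $z$, which is stationary for the cost $c=\varepsilon u(z)$. By (2) and (5),

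$$E\ge(c,H(c,z)-b(z))\ge\varepsilon(\rho-\delta/\rho)-L\varepsilon^2=\frac{\rho^2-2\delta}{4L}.$$

Letting $\delta\to0$ proves the first assertion.

If a point of (1) has $l$ positive coordinates, the smallest face containing it has dimension at least $l-m$. So a point $h\in Q_N$ has at most $N+m$ positive coordinates. For balanced $Q$ this gives

$$\frac1{N+m}-\frac1n\le\|h\|^2-\frac1n=\|h-e\|^2\le1.$$

Taking $o=e$, we obtain (4). ∎

The same argument determines the memory needed for exactness, without any Lipschitz condition.

**Corollary.** *Let $Q$ be any convex polytope, $c_0$ an interior point of $C$, and $F$ the face of solutions of problem I for $c_0$. The following are equivalent:*

*a) there is a process with memory $N$ whose output solves problem I in every stationary state, for all $c$ near $c_0$;*

*b) $N\ge\dim F$.*

**Proof.** Suppose a) holds and $N<\dim F$. Take $o$ in the relative interior of $F$, so that $\rho=\operatorname{dist}(o,F_N)>0$. Apply Lemma 1 to $F$ and $f=H(c_0,\cdot)$ with $\delta=\rho^2/2$, and define $u$ as above. By uniform continuity, for small $\varepsilon>0$,

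$$\|H(c_0+\varepsilon u(z),z)-f(z)\|<\rho/2\qquad\text{on }Z.$$

Let $z$ be a fixed point of $z\mapsto T(c_0+\varepsilon u(z),z)$, with cost $c=c_0+\varepsilon u(z)$ and output $h$. By (5), $(u(z),h-b(z))>0$. Also $(c_0,h-b(z))\ge0$, because $h\in Q$ and $b(z)\in F$. Hence $(c,h)>(c,b(z))$, contrary to a).

Conversely, take $Z=F$ and $T=H=P_F(z-c)$, where $P$ denotes Euclidean projection. Stationary states minimize $(c,h)$ over $F$. For $c$ near $c_0$, this is also the minimum over $Q$. ∎

Thus the threshold in Theorem 2(d) of [1] cannot be made locally uniform in $c$ where $\dim F>m$, whatever process with memory $m$ is used. Exactness for all assignment costs requires memory $(q-1)^2$.

The closest earlier bounds on memory are those of Ryu [7] and of Malitsky and Tam [8]; see also [9]. They show that finding a zero of a sum of $\nu$ monotone operators requires $\nu-1$ stored vectors, if each iteration uses only fixed linear combinations and one evaluation of each resolvent. To compare, consider minimizing $\sum_{i=1}^\nu\|x-c_i\|_1$ over $x\in R^l$. Subgradients $h_i$ of the summands that certify a minimum solve problem I on the polytope

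$$\Big\{\|h_i\|_\infty\le1,\ \sum_i h_i=0\Big\},$$

which has dimension $(\nu-1)l$. The corollary therefore gives the same count for arbitrary continuous operations, with unrestricted access to the data. In exchange, it assumes a compact contractible state space and that the subgradients are part of the output.

In the norms (3), the lower bound acquires a logarithmic factor. To obtain it, we shall find one state that is stationary simultaneously for all vertices of a parallelepiped of costs.

Let $K\ge1$, let $G=\{\pm1\}^K$ with coordinatewise multiplication, and put $r=2^K$. Let $S$ be the star with $r$ legs. Its points are pairs $(\lambda,g)\in[0,1]\times G$, with all pairs $(0,g)$ identified. Write a point of the product $S^n$ as $x=((\lambda_j,g_j))_{j=1}^n$, and let $s\in G$ act by $sx=((\lambda_j,sg_j))_{j=1}^n$. Denote by $X_d$ the set of points with $\lambda_j<1$ for at most $d$ indices $j$.

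**Lemma 2.** *Let $D\ge1$ and $d=D(r-1)<n$. If $\Phi:X_d\times R^D\to R^D$ is continuous and bounded, there are $x\in X_d$ and $\zeta\in R^D$ such that $\Phi(sx,\zeta)=\zeta$ for every $s\in G$.*

**Proof.** We use a relative form of the argument of Özaydin [10] and Volovikov [11] for the topological Tverberg theorem. Cohomology has coefficients in $\mathbb Z_2$.

Identifying the $r$ leaves of $S$ gives a connected graph. For $l\ge1$, the quotient $X_l/X_{l-1}$ is a wedge of $l$-fold smash powers of this graph, so it has reduced cohomology only in degree $l$. Hence $H^i(X_n,X_d)=0$ for $i\le d$. As $X_n$ is contractible, $\widetilde H^i(X_d)=0$ for $i<d$.

Since $d<n$, the group acts freely on $X_d$. Put $Y=X_d/G$. In the Serre spectral sequence of the homotopy fibration $X_d\to Y\to BG$, every differential into position $(d,0)$ starts in one of the rows $1,\dots,d-1$. These rows vanish, so $H^d(BG)\to H^d(Y)$ is injective.

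Let $G$ act on $V=(R^D)^G$ by translating the index. Then $V=R^D\oplus W$, where $R^D$ is the diagonal and $W$ contains each nontrivial character $D$ times. Thus $\dim W=d$. In $H^*(BG)=\mathbb Z_2[t_1,\dots,t_K]$, the top Stiefel–Whitney class of $W$ is the $D$-th power of the product of all nonzero linear forms. This is not zero. Consequently the bundle $\mathcal W=X_d\times_GW$ over $Y$ has $w_d(\mathcal W)\ne0$.

Let $U\subset R^D$ be a closed ball about the origin whose interior contains the range of $\Phi$. For $0\le\tau\le1$, the equivariant map

$$(x,\zeta)\mapsto\big(\zeta-\tau\Phi(sx,\zeta)\big)_{s\in G}$$

defines a section of $R^D\oplus\mathcal W$ over $Y\times U$. None of these sections vanishes on $Y\times\partial U$. They therefore have the same relative mod 2 Euler class in $H^{d+D}(Y\times U,\,Y\times\partial U)$.

For $\tau=0$ the section is $(\zeta,0)$. Its class is the product of $w_d(\mathcal W)$ with the generator of $H^D(U,\partial U)$, which is nonzero by the Künneth formula. So the section with $\tau=1$ has a zero. ∎

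**Theorem 2.** *Let $Q$ be a balanced set (1), let $K\ge1$ be an integer, and suppose that $d=(2N+1+m)(2^K-1)<n$. Every process with memory $N$ that satisfies (3) with $L\ge K/2$ has*

$$E\ge\frac K{4L}\Big(1-\frac dn\Big)^2.\tag{6}$$

*In particular, if $y=n/(N+m)>4$ and $L\ge\ln n$, then*

$$E\ge\frac{\log_2y-\log_2\log_2y-5}{4L}.\tag{7}$$

**Proof.** Put $\varepsilon=(1-d/n)/(2L)$. For $x\in X_d$ define $c(x),\omega(x)\in R^n$ by

$$c^{(j)}(x)=-\varepsilon\lambda_j\sum_{t=1}^Kg_j^{(t)},\qquad
\omega^{(j)}(x)=\begin{cases}\lambda_j,&g_j=(1,\dots,1),\\0,&\text{otherwise.}\end{cases}$$

Both maps are continuous, and $c(x)\in C$ because $\varepsilon K\le1$.

Regard $Z$ as a subset of $R^{2N+1}$, with a retraction $\pi$ onto it. Apply Lemma 2, with $D=2N+1+m$, to

$$\Phi(x,(z,w))=\big(T(c(x),\pi z),\ A\omega(x)\big).$$

We obtain a point $x$ and a state $z\in Z$ with two properties. The state $z$ is stationary for all the costs $c_s=c(sx)$, and the vector $A\omega(sx)$ does not depend on $s$. Below, $\mathbf M$ denotes the average over $s\in G$.

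We first estimate the cost of the outputs $h_s=H(c_s,z)$. Write $c_s=\sum_ts^{(t)}\xi_t$, where $\xi_t^{(j)}=-\varepsilon\lambda_jg_j^{(t)}$. If $s$ and $s'$ differ only in place $t$, then $\|h_s-h_{s'}\|_1\le2L\varepsilon$ by (3), and so

$$s^{(t)}(\xi_t,h_s)+s'^{(t)}(\xi_t,h_{s'})=s^{(t)}(\xi_t,h_s-h_{s'})\ge-2L\varepsilon^2.$$

Summing over the $r/2$ such pairs and over $t$ gives

$$\mathbf M(c_s,h_s)\ge-KL\varepsilon^2.\tag{8}$$

Next we construct cheaper feasible points. Let $\lambda=(\lambda_1,\dots,\lambda_n)$. Since $\sum_s\omega(sx)=\lambda$, we have $rA\omega(sx)=A\lambda$ for every $s$. The vector

$$b_s=e-\frac\lambda n+\frac rn\,\omega(sx)$$

is nonnegative and satisfies $Ab_s=Ae=p$. Thus $b_s\in Q$. Using $\mathbf Mc_s=0$, we find

$$\mathbf M(c_s,b_s)=\frac1n\sum_s(c_s,\omega(sx))=-\frac{\varepsilon K}n\sum_j\lambda_j^2\le-\varepsilon K\Big(1-\frac dn\Big).\tag{9}$$

By (8) and (9),

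$$E\ge\mathbf M(c_s,h_s-b_s)\ge\varepsilon K(1-d/n)-KL\varepsilon^2,$$

which is (6).

For (7), take $K=\lfloor\log_2y-\log_2\log_2y\rfloor$. Then $1\le K\le2\ln n$. Since $2N+1+m\le2(N+m)$, we have $d/n\le2/\log_2y<1$. Hence $K(1-d/n)^2\ge K-4$, and (7) follows. ∎

For $Q=\Delta$ and maps without memory, a lower bound $\log_2n/(4L)$ is due to Epasto, Mahdian, Mirrokni and Zampetakis [12, Theorem 4.4]. Related bounds for smoothings, also without memory, are in [13]. Inequality (7) has the same leading constant. It shows that arbitrary continuous preprocessing into $N$ numbers, and $m$ equations besides, can at most replace $n$ by $n/(N+m)$ in the leading term of that bound.

The next theorem shows how close the lower bounds are to the truth. Its processes are built only for this purpose and are not proposed as algorithms.

**Theorem 3.** *Let $Q\subset\Delta$ be a convex polytope, $0\le N<n$, $L>0$ and $\delta>0$. There are processes with memory $N$, with outputs in $Q$ and with $T$ independent of $z$, that satisfy respectively:*

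*a) condition (2) and $E\le\dfrac1{4L}\Big(\dfrac1{N+1}-\dfrac1n\Big)+\delta$;*

*b) condition (3) and $E\le\dfrac1{2L}\ln\dfrac n{N+1}+\delta$.*

**Proof.** Let $Z$ consist of the vectors $z\ge0$ in $R^n$ with $\|z\|_1\le1$ and at most $N$ nonzero coordinates. This is a star-shaped polyhedron of dimension $N$.

The point $b=P_Q(-c/\delta)$ is continuous in $c$. It minimizes $(c,h)+\frac\delta2\|h\|^2$ over $Q$, so its cost is within $\delta/2$ of the optimum. Let $\theta$ be its $(N+1)$-st largest coordinate. Define the state $z=T(c,\cdot)$ by $z^{(j)}=\max(b^{(j)}-\theta,0)$. This is the truncation of Misra and Gries [14]. At least $N+1$ coordinates of $b-z$ equal $\theta$, and none is larger. Therefore

$$0\le b^{(j)}-z^{(j)}\le\frac\beta{N+1},\qquad\text{where }\ \beta=1-\|z\|_1=\|b-z\|_1.\tag{10}$$

a) Put $\bar z=z+\beta e$ and $h=H(c,z)=P_Q(\bar z-Lc)$. Condition (2) holds. In the stationary state, the projection inequality and (10) give

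$$L(c,h-b)\le(h-\bar z,b-h)\le\tfrac14\|b-\bar z\|^2=\tfrac14\Big(\|b-z\|^2-\frac{\beta^2}n\Big)\le\tfrac14\Big(\frac1{N+1}-\frac1n\Big).$$

b) For a small $t>0$ put $\mu^{(j)}=z^{(j)}+\beta/(N+1)+t$, so that $\|\mu\|_1\le n/(N+1)+nt$. Following the entropy smoothing of [15], define

$$\psi(h)=\sum_jh^{(j)}\ln\frac{h^{(j)}}{\mu^{(j)}},\qquad\varphi(c)=\min_{h\in Q}\big[(c,h)+\psi(h)\big].$$

On $\Delta$, the function $\psi$ is strongly convex with modulus 1 in the norm $\|\cdot\|_1$, and $\psi\ge-\ln\|\mu\|_1$. Hence the minimizer is unique, equals $\nabla\varphi(c)$, and is continuous in $(c,z)$. As a function of $c$, it is 1-Lipschitz from $\ell_\infty$ to $\ell_1$. The map

$$H(c,z)=\int_0^1(\nabla\varphi)(2L\tau c)\,d\tau$$

therefore takes values in $Q$ and satisfies (3).

In the stationary state, (10) gives $b\le\mu$, so $\psi(b)\le0$. Consequently

$$2L(c,H(c,z))=\varphi(2Lc)-\varphi(0)\le2L(c,b)+\ln\|\mu\|_1.$$

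For small enough $t$ this proves b). ∎

For $Q=\Delta$ we have $m=1$, so the right side of (4) is exactly the infimum of the bias, for every $N<n$ and $L\ge1$. For balanced sets with $m=o(N)$ and $N=o(n)$, the infimum is asymptotic to $1/(4LN)$.

We now return to the method of [1]. Starting from $v_0=v\in R^m$, one sweep computes

$$h^{(j)}=\frac{\max\{(v_{j-1},a_j)-c^{(j)},\,0\}}{\sigma\|a_j\|^2},\qquad v_j=v_{j-1}-\sigma h^{(j)}a_j,\qquad v'=v_n+\sigma p.\tag{11}$$

In [1] the constraints are inequalities, and negative coordinates of $v'$ are then set to zero. For the equations (1) that operation is omitted.

**Theorem 4.** *Let $A$ be a matrix of zeros and ones with equal row sums and $\kappa\ge1$ ones in each column. Let $n>2m$, $p=(\kappa/m,\dots,\kappa/m)$ and $0<\sigma\le2/\kappa$. Projection of $v'$ onto a sufficiently large cube makes (11) a process with memory $m$ and creates no new stationary states. This process satisfies (2) with $L=2/(\sigma\kappa)$ and has $E\le\kappa/(mL)$. Its bias exceeds that of any process with memory $m$ satisfying (2) with the same $L$ by a factor of at most $8\kappa/(1-2m/n)$.*

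**Proof.** The equations imply $\sum_jh^{(j)}=1$, and $Ae=p$. So $Q$ is balanced.

Let $B$ be the lower triangular part of $A^{\mathsf T}A$, including the diagonal. Then $(Bh,h)=\frac12\|Ah\|^2+\frac\kappa2\|h\|^2$. As in [1], the formulas for $h$ in (11) are equivalent to

$$h\ge0,\qquad w=c+\sigma Bh-A^{\mathsf T}v\ge0,\qquad(w,h)=0.\tag{12}$$

For two costs $c,\tilde c$ and the same $v$, (12) gives $(w-\tilde w,h-\tilde h)\le0$. Hence $\frac{\sigma\kappa}2\|h-\tilde h\|^2\le\|c-\tilde c\|\,\|h-\tilde h\|$, which is (2).

By Brouwer's theorem, the map $h\mapsto P_Q(h-c-\sigma Bh)$ has a fixed point $h_\sigma\in Q$. This point minimizes $(c+\sigma Bh_\sigma,h)$ over $Q$. Let $v^*$ be a basic optimal dual solution of that linear program, after removing dependent rows and giving them price zero. The pair $h_\sigma,v^*$ satisfies (12), so $v^*$ is fixed by the sweep. There are finitely many bases, so these points $v^*$ are bounded uniformly in $c\in C$.

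Let $Z$ be a cube containing them, and put $T(c,v)=P_Zv'$. The sweep consists of projections onto half-spaces and a translation, so it is nonexpansive. If $P_Zv'=v$, then

$$\|v-v^*\|^2+\|v'-v\|^2\le\|v'-v^*\|^2\le\|v-v^*\|^2.$$

Hence $v'=v$, that is, $Ah=p$.

Let $h_0$ solve problem I. In a stationary state, $(w,h_0-h)\ge0$ and $A(h_0-h)=0$. Since $0\le B\le A^{\mathsf T}A$ entrywise,

$$(c,h-h_0)\le\sigma(Bh,h_0-h)\le\sigma(Ah,Ah_0)-\frac\sigma2\|Ah\|^2=\frac\sigma2\|p\|^2=\frac\kappa{mL}.$$

On the other hand, (4) with $N=m$ gives every competing process a bias of at least $(1-2m/n)/(8mL)$. ∎

For the assignment problem with $q>4$, the factor in Theorem 4 is $16/(1-4/q)$.

Sinkhorn's method (see [16]) occupies the same position in the norms (3). For the assignment problem it stores $q$ column prices and outputs

$$h^{(ij)}=\frac{\exp\big(L(v^{(j)}-c^{(ij)})\big)}{q\sum_l\exp\big(L(v^{(l)}-c^{(il)})\big)}.$$

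This map satisfies (3), by the Lipschitz property of entropy smoothing applied to each row. The new prices are $v^{(j)}-L^{-1}\ln\sum_ih^{(ij)}$, shifted to have minimum zero. They lie in $[0,2]^q$, because any two costs differ by at most 2.

In a stationary state the column sums are equal, and $h$ minimizes $(c,h)+L^{-1}\sum h^{(ij)}\ln h^{(ij)}$ over $Q$. The entropy on $Q$ lies between $\ln q$ and $2\ln q$, so $E\le L^{-1}\ln q$.

Now let $q\to\infty$ and $L\ge2\ln q$. By (7), no process with memory $O(q)$ satisfying (3) with the same $L$ improves on this bias by more than a factor $4\ln2+o(1)$. Even memory $q^\alpha$, for fixed $1\le\alpha<2$, gains at most a factor $4\ln2/(2-\alpha)+o(1)$.

All these bounds concern the worst cost, and they assume continuity. They do not apply to pivoting methods, and they say nothing about running time. Nor do they exclude convergence to the optimum with small memory when the regularization is gradually removed, as in [17]. For such methods they give a lower bound on the sensitivity needed to reach a prescribed error. Under condition (3), we have not closed the gap between the coefficient $1/(4\ln2)\approx0.36$ of the natural logarithm in (7) and the coefficient $1/2$ in Theorem 3.

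**CITED LITERATURE**

1. V. A. Bulavskii, *DAN*, **137**, No. 2, 258 (1961).
2. O. L. Mangasarian, R. R. Meyer, *SIAM J. Control Optim.*, **17**, 745 (1979).
3. J. Weed, arXiv:1806.01879 (2018).
4. A. González-Sanz, M. Nutz, arXiv:2408.04088 (2024).
5. R. DeVore, R. Howard, C. Micchelli, *Manuscripta Math.*, **63**, 469 (1989).
6. J. Yu, M. Blanchard, arXiv:2611.29320 (2026).
7. E. K. Ryu, arXiv:1802.07534 (2018).
8. Y. Malitsky, M. K. Tam, arXiv:2108.02897 (2021).
9. M. Morin, S. Banert, P. Giselsson, arXiv:2206.11177 (2022).
10. M. Özaydin, *Equivariant Maps for the Symmetric Group*, preprint, 1987.
11. A. Yu. Volovikov, *Math. Notes*, **59**, 324 (1996).
12. A. Epasto, M. Mahdian, V. Mirrokni, M. Zampetakis, arXiv:2010.11450 (2020).
13. T. Samakhoana, B. Grimmer, arXiv:2508.06681 and arXiv:2512.10825 (2025).
14. J. Misra, D. Gries, *Sci. Comput. Programming*, **2**, 143 (1982).
15. Yu. Nesterov, *Math. Program.*, **103**, 127 (2005).
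16. M. Cuturi, *Advances in Neural Information Processing Systems*, **26** (2013).
17. S. J. K. Chin, M. Schiffer, arXiv:2609.33814 (2026).
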